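# Stochastic Modified Flows, Dependent Data and the Sharp Weak Error of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gess, Kassing and Konarovskyi approximate stochastic gradient descent and its mean-field version to weak order two by stochastic modified flows, assuming independent samples. We remove this assumption. For an arbitrary stationary data sequence we construct a modified flow with regular coefficients. We bound its weak error by an explicit function of the learning rate, the mixing coefficients and the tail of the gradient noise, and show that this bound is attained for every mixing rate and every tail. For bounded noise, order two holds throughout a mixing class if and only if $\sum_k k\beta(k)<\infty$, and for every class with nontrivial dependence the flow is rate optimal among all time-homogeneous Markov models.

## 1. Introduction

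Diffusion models of stochastic gradient descent (SGD) are usually derived for independent samples. Data taken from a time series or produced by a Markov chain are not independent. In this work we identify the flow that describes SGD for such data and determine its accuracy.

Let $(\theta_n)_{n\in\mathbb Z}$ be a strictly stationary sequence in a Polish space $\Theta$, with marginal law $\vartheta$. For a loss $\tilde R$ with risk $R=\mathbb E\tilde R(\cdot,\theta_0)$ and a learning rate $\eta\in(0,1]$, SGD is the recursion
$$Z_{n+1}(x)=Z_n(x)-\eta\nabla\tilde R(Z_n(x),\theta_n),\qquad Z_0(x)=x\in\mathbb R^d. \tag{1.1}$$
Both (1.1) and the training of wide shallow networks are instances of
$$\begin{aligned}Z_{n+1}(x)&=Z_n(x)+\eta V(\Gamma_n,Z_n(x))+\eta G(\Gamma_n,Z_n(x),\theta_n),\\ Z_0(x)&=x,\qquad \Gamma_n=\Gamma_n(\mu)=\mu\circ Z_n^{-1},\end{aligned}\tag{1.2}$$
where $\mu\in\mathcal P_2(\mathbb R^d)$ and $G$ is centered in $\theta$. For (1.1), take $V=-\nabla R$ and $G=\nabla R-\nabla\tilde R$.

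The main theorem of Gess, Kassing and Konarovskyi [9, Theorem 3.3] concerns i.i.d. data. It approximates $\Gamma_n$ by a distribution dependent stochastic modified flow, with weak error $O(\eta^2)$ for $n\eta\le T$. We improve it in three respects.

**(1) Second order without independence:** Put $\beta(0)=1$. For $k\ge1$ let
$$\beta(k)=\sup_A|\mathbb P_k(A)-\mathbb P_k^*(A)|,$$
where $\mathbb P_k$ is the joint law of $(\theta_j)_{j\le0}$ and $(\theta_j)_{j\ge k}$, and $\mathbb P_k^*$ is the product of their laws.

Dependence changes both the covariance and the drift at order $\eta$. For (1.1) the resulting flow is
$$\begin{aligned}dX_t={}&-\nabla\Big(R+\frac\eta4|\nabla R|^2\Big)(X_t)\,dt+\eta H(X_t)\,dt+\sqrt\eta\int_\Theta G(X_t,\theta)\,W(d\theta,dt),\\ H(x)={}&\sum_{k\ge1}\mathbb E[\nabla G(x,\theta_k)G(x,\theta_0)].\end{aligned}\tag{1.3}$$
The Wiener process is now correlated in $\theta$: for centered $g,h$ we have $\mathbb E[W_t(g)W_t(h)]=t\sum_{k\in\mathbb Z}\mathbb E[g(\theta_0)h(\theta_k)]$. As in [9], no matrix square root is needed.

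**Theorem 1.1** (see Corollary 3.5). *Suppose that $\sup_\theta\|\nabla\tilde R(\cdot,\theta)\|_{C_b^4}<\infty$ and $\sum_kk\beta(k)<\infty$. For all $T>0$, $r\in\mathbb N$ and $f\in C_b^3(\mathbb R^{dr})$,*
$$\sup_{x_1,\dots,x_r}\ \sup_{n\eta\le T}\big|\mathbb Ef(X_{n\eta}(x_1),\dots,X_{n\eta}(x_r))-\mathbb Ef(Z_n(x_1),\dots,Z_n(x_r))\big|\lesssim\eta^2.$$

**(2) Arbitrary mixing rates and tails:** Let $L(\theta)\ge1$ be a square integrable bound for $G(\cdot,\cdot,\theta)$ and its first four derivatives. Let $Q(u)=\inf\{t:\vartheta(L>t)\le u\}$ be its quantile function. For $m\in\mathbb N\cup\{\infty\}$ define
$$\varepsilon_m(\eta)=\eta\sum_{0\le k<m}\int_0^{\beta(k)}Q(u)^2\min\{1,\eta(k+1)Q(u)\}\,du,\qquad \varepsilon(\eta)=\varepsilon_{\lceil1/\eta\rceil}(\eta).\tag{1.4}$$
Tapering the two series in (1.3) at lag $\lceil1/\eta\rceil$ gives a flow that is defined for every stationary sequence. Let $\Lambda_t(\mu)$ be its distribution dependent version (2.2).

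**Theorem 1.2** (see Theorem 3.3). *Under Assumption A below, for all $T>0$ and $\Phi\in C_b^3(\mathcal P_2(\mathbb R^d))$,*
$$\sup_\mu\sup_{n\eta\le T}|\mathbb E\Phi(\Lambda_{n\eta}(\mu))-\mathbb E\Phi(\Gamma_n(\mu))|\lesssim\varepsilon(\eta).$$
*The constant does not depend on the mixing coefficients.*

By monotone convergence, $\varepsilon(\eta)=O(\eta^2)$ if and only if
$$\sum_{k\ge0}(k+1)\int_0^{\beta(k)}Q(u)^3\,du<\infty.\tag{1.5}$$
For bounded noise, $\varepsilon(\eta)\asymp\eta^2\sum_{k<1/\eta}(k+1)\beta(k)$. In particular, geometric mixing with mixing time $\tau\ge1$ gives the error $O(\eta^2\tau^2)$.

**(3) Optimality:** The rate (1.4) is exact in the worst case over the data.

**Theorem 1.3** (see Theorem 4.2). *For every prescribed mixing rate $\beta$ and quantile function $Q$, there is a one-dimensional example obeying these bounds for which the error of the flow is at least $c\,\varepsilon(\eta)$ for all $\eta\in(0,1)$. If $Q\equiv1$ and $\beta(1)>0$, this lower bound holds for every time-homogeneous Markov model.*

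Thus (1.5) is necessary and sufficient for the flow to have order two throughout the class given by $(\beta,Q)$. For bounded dependent noise, neither jumps nor further correction terms can improve the rate.

**Overview of the literature.** Stochastic modified equations for SGD are due to Li, Tai and E [14]. The flow formulation is that of [9] and builds on [8]. Versions for i.i.d. data on manifolds and in Hilbert spaces appear in [10] and [4]; the latter already uses $C^3$ test functions. Sampling without replacement is studied in [16].

Long-run covariances and drifts such as $H$ are classical in averaging and stochastic approximation [11, 12, 3]. For Markovian noise, Allmeier and Gast [1] compute the leading bias, and Forzo et al. [7] derive a diffusion model of linear temporal-difference learning. Sharp Gaussian approximations of the invariant law of contractive recursions are given in [18, 19]. A second-order diffusion approximation of a particular fast–slow Langevin system is analyzed in [15]. I know of no earlier second-order result for (1.2) with general dependent data, nor of one giving the exact dependence on the mixing rate.

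Quantile integrals of the type (1.4) come from the theory of sums of mixing variables, namely from Doukhan, Massart and Rio [6] and from Rio's Lindeberg method [17]. Section 3 carries that method over to nonlinear recursions. The idea behind Section 4, that large values should persist for a long time, also appears in the examples of [6].

**The paper is organized as follows:** Section 2 constructs the flow and estimates its semigroup. Section 3 proves the main result, Theorem 3.3, and applies it to multi-point motions and wide networks. Section 4 proves the lower bounds.

## 2. Stochastic modified flows with correlated noise

We equip $\mathcal P_2=\mathcal P_2(\mathbb R^d)$ with the Wasserstein distance $\mathcal W_2$ and write $\mathrm D$ for the Lions derivative. As in [9], $C_b^{l,l}$ consists of the functions on $\mathcal P_2\times\mathbb R^d$ whose iterated derivatives up to order $l$, in the measure and in all space variables, are jointly continuous and bounded. The largest of their supremum norms is denoted by $\|\cdot\|_l$, where tensors carry the operator norm. For functions of the measure alone we write $C_b^l(\mathcal P_2)$.

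**Assumption A.** $V\in C_b^{4,4}$. The map $G$ is measurable, $\mathbb EG(\mu,x,\theta_0)=0$, and $G(\cdot,\cdot,\theta)\in C_b^{4,4}$ with $\|G(\cdot,\cdot,\theta)\|_4\le L(\theta)$. Here $L\ge1$ is measurable and $\mathbb EL(\theta_0)^2<\infty$.

This assumption is in force in Sections 2 and 3. We write $G_n=G(\cdot,\cdot,\theta_n)$ and $L_n=L(\theta_n)$. Unless stated otherwise, constants $C$ depend only on $T$, $\|V\|_4$ and $\mathbb EL_0^2$.

### 2.1. Decoupling estimates

Set
$$\rho_k=\int_0^{\beta(k)}Q^2\,du,\qquad \omega_k=\int_0^{\beta(k)}Q^2\min\{1,\eta(k+1)Q\}\,du,\qquad\kappa_m=\eta\sum_{0\le k<m}\rho_k.$$
Then $\varepsilon_m=\eta\sum_{k<m}\omega_k$ and $\rho_0=\mathbb EL_0^2$. Since $Q\ge1$,
$$\min\{1,\eta(k+1)\}\rho_k\le\omega_k\le\rho_k.\tag{2.1}$$

**Lemma 2.1.** *Let $k\ge1$ and let $\Xi$ be a function of $(\theta_j)_{j\le s}$ and $(\theta_j)_{j\ge s+k}$. Write $\mathbb E^*$ for the expectation under the product of their laws. Let $p,q,j_1,\dots,j_r$ be indices outside $(s,s+k)$, with $1\le r\le k$.*

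*(i) If $|\Xi|\le L_pL_q$, then $|\mathbb E\Xi-\mathbb E^*\Xi|\le2\rho_k$.*

*(ii) If $|\Xi|\le L_pL_q\min\{1,\eta\sum_lL_{j_l}\}$, then $|\mathbb E\Xi-\mathbb E^*\Xi|\le7\omega_k$.*

*Proof.* Let $\nu$ be the positive or the negative part of the difference of the two laws. It has mass $\beta(k)$ and is dominated by one of these laws. Hence, for nondecreasing $\varphi\ge0$ and each index $j$ involved,
$$\int\varphi(L_j)\,d\nu\le\int_0^\infty\min\{\beta(k),\vartheta(\varphi(L)>t)\}\,dt=\int_0^{\beta(k)}\varphi(Q)\,du.$$
Part (i) follows from $2L_pL_q\le L_p^2+L_q^2$.

For (ii) take $\varphi(t)=t^2\min\{1,\eta(k+1)t\}$. The function $t\mapsto\int_0^t\varphi(x)x^{-1}dx$ is convex and lies between $\varphi/3$ and $\varphi/2$. Therefore
$$|\Xi|\le\varphi\Big(\max\Big\{L_p,L_q,\frac1r\sum_lL_{j_l}\Big\}\Big)\le\varphi(L_p)+\varphi(L_q)+\frac3{2r}\sum_l\varphi(L_{j_l}).$$
Integrate against both choices of $\nu$. ∎

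Let $m_0=\lceil1/\eta\rceil$ and $\beta^{-1}(u)=\#\{k\ge0:\beta(k)>u\}$. For a given integer $N\le T/\eta$ and $k\geq 1$, put
$$\Omega_k=\sum_{i\ge0:\,2^ik\le N}\omega_{2^ik}.$$

**Lemma 2.2.** *Let $m_0\le m\le\infty$ and $\ell=\min\{\beta^{-1},m\}$.*

*(i) $\kappa_m=\eta\int_0^1\ell Q^2du$ and $\varepsilon_m\le\eta\int_0^1\ell Q^2\min\{1,\eta\ell Q\}\,du\le2\varepsilon_m$.*

*(ii) $\kappa_{m_0}^2\le4\rho_0\varepsilon_{m_0}$ and $\kappa_m\le\kappa_{m_0}+\varepsilon_m$.*

*(iii) $\sum_{k\ge1}\Omega_k\le5\sum_{k=0}^N\omega_k\le5(1+2T)\varepsilon_m/\eta$.*

*Proof.* (i) Exchange sum and integral. For $1\le j\le\ell<\infty$, the quantity $\min\{1,\eta jQ\}$ lies between $j/\ell$ and $1$ times $\min\{1,\eta\ell Q\}$. Where $\ell=\infty$, both integrands are infinite.

(ii) By $\eta m_0\le2$ and (2.1),
$$\kappa_{m_0}^2\le2\rho_0\eta^2\sum_{k<m_0}(k+1)\rho_k\le4\rho_0\varepsilon_{m_0}.$$
The second claim holds because $\omega_k=\rho_k$ for $k\ge m_0$.

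(iii) Fix $i\ge1$. For each of the $2^{i-1}$ integers $j\in(2^ik-2^{i-1},2^ik]$ we have $\omega_{2^ik}\le2\omega_j$. These intervals are disjoint as $k$ varies, so
$$\sum_{k:\,2^ik\le N}\omega_{2^ik}\le2^{2-i}\sum_{j\le N}\omega_j.$$
Summing over $i\geq1$ and adding the terms with $i=0$ gives the first inequality. By (2.1), $\sum_{j<m_0}\omega_j\ge m_0\rho_{m_0}/2$, while $\sum_{m_0\le k\le N}\omega_k\le Tm_0\rho_{m_0}$. This gives the second. ∎

### 2.2. The modified flow

Call $m\in\mathbb N\cup\{\infty\}$ an *admissible window* if $m\ge m_0$ and $\kappa_m<\infty$. The window $m_0$ is always admissible. Fix an admissible $m$ and let $w_k=(1-|k|/m)_+$ be the Bartlett weights, with $w_k=1$ if $m=\infty$.

Let $\mathcal B$ be the Banach space of measurable, $\vartheta$-centered functions with finite norm $\sup|g|/L$. Define
$$\langle g,h\rangle_m=\sum_{k\in\mathbb Z}w_k\,\mathbb E[g(\theta_0)h(\theta_k)],\qquad g,h\in\mathcal B.$$
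The series converges absolutely by Lemma 2.1(i). For finite $m$ we have $\langle g,g\rangle_m=m^{-1}\mathbb E(\sum_{k<m}g(\theta_k))^2\ge0$, and the case $m=\infty$ follows by passing to the limit.

Take the quotient by null vectors and complete. In the resulting Hilbert space, let $\mathcal H$ be the closed span of the components of all $G(\mu,x,\cdot)$. For $g\in\mathcal B^d$, Lemma 2.1(i) applied to $g(\theta_0)\cdot g(\theta_k)$ gives
$$\eta\|g\|_m^2\le4\kappa_m\sup(|g|/L)^2.\tag{$*$}$$
Functions in $C_b^{1,1}$ are Lipschitz with constant $C\|\cdot\|_1$ [9, Lemma 3.2]. Hence $G:\mathcal P_2\times\mathbb R^d\to\mathcal H^d$ is bounded and Lipschitz, and $\mathcal H$ is separable.

Let $W$ be a cylindrical Wiener process on $\mathcal H$. We write $\int_\Theta g(\theta)W(d\theta,dt)$ for $\langle g,dW_t\rangle_m$, taken componentwise.

For fields $a,b:\mathcal P_2\times\mathbb R^d\to\mathbb R^d$ put
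$$\partial_ab(\mu,x)=\nabla b(\mu,x)a(\mu,x)+\int\mathrm Db(\mu,x,y)a(\mu,y)\,\mu(dy),$$
and set
$$H=\sum_{k\ge1}w_k\,\mathbb E[\partial_{G_0}G_k],\qquad B=V-\frac\eta2\partial_VV+\eta H.$$
The modified flow is
$$\begin{aligned}dX_t(x)&=B(\Lambda_t,X_t(x))\,dt+\sqrt\eta\int_\Theta G(\Lambda_t,X_t(x),\theta)\,W(d\theta,dt),\\X_0(x)&=x,\qquad\Lambda_t=\Lambda_t(\mu)=\mu\circ X_t^{-1}.\end{aligned}\tag{2.2}$$
For (1.1) and $m=\infty$, this is (1.3).

**Proposition 2.3.** *Equation (2.2) has a unique strong solution for each $\mu\in\mathcal P_2$. For some finite $C'$ and all $\mu,\nu$,*
$$\mathbb E\sup_{t\le T}\mathcal W_2^2(\Lambda_t(\mu),\Lambda_t(\nu))\le C'\mathcal W_2^2(\mu,\nu).$$

*Proof.* Both conclusions hold whenever the drift and the Hilbert space valued diffusion coefficient are bounded and Lipschitz in $(\mu,x)$. This is [9, Theorem 2.2 and Proposition 2.3], proved in [8]. The noise space there is a separable $L_2$ space, with which we may identify $\mathcal H$.

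It remains to check the drift. The field $\partial_ab$ is bounded and Lipschitz with constant $C\|a\|_2\|b\|_2$. Moreover, $\partial_{G_0}G_k$ has mean zero when $\theta_0$ and $\theta_k$ are made independent. Apply Lemma 2.1(i) to this field and to its increments. It follows that $\eta H$ is bounded and Lipschitz with constant $C\kappa_m$. ∎

### 2.3. The semigroup on empirical measures

Fix $M\in\mathbb N$. For $z\in(\mathbb R^d)^M$ let $\mu_z=\frac1M\sum_i\delta_{z^i}$. We lift functions and fields by $\Phi(z)=\Phi(\mu_z)$ and $b^i(z)=b(\mu_z,z^i)$. Derivatives on $(\mathbb R^d)^M$ are written $U',U'',U^{(l)}$, and $\partial_aU=U'[a]$. By [9, Lemma 3.1],
$$\nabla_{z^i}\Phi(\mu_z)=M^{-1}\mathrm D\Phi(\mu_z,z^i),\tag{2.3}$$
so the two meanings of $\partial_ab$ agree.

We need norms that are uniform in $M$. For $\alpha\in\mathbb R^M$ let $\overline\alpha=\frac1M\sum_i\alpha^i$. For $v\in(\mathbb R^d)^M$ let $|v|=(|v^i|)_{i}$. For $\alpha_1,\dots,\alpha_j\in\mathbb R_+^M$ define
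$$P(\alpha_1,\dots,\alpha_j)=\sum_\pi\prod_{A\in\pi}\overline{\prod_{l\in A}\alpha_l},\qquad P^i(\alpha_1,\dots,\alpha_j)=\sum_{A\subseteq\{1,\dots,j\}}P\big((\alpha_l)_{l\notin A}\big)\prod_{l\in A}\alpha_l^i.$$
Here $\pi$ runs over the partitions of $\{1,\dots,j\}$, and vectors are multiplied componentwise. Both expressions equal $1$ for $j=0$. For example, $P(\alpha_1,\alpha_2)=\overline{\alpha_1\alpha_2}+\overline{\alpha_1}\,\overline{\alpha_2}$.

These polynomials are stable under substitution. Let $j,r\le4$, let $A_1,\dots,A_r$ be disjoint, possibly empty sets with union $\{1,\dots,j\}$, and put $\gamma_s^i=P^i((\alpha_l)_{l\in A_s})$. Then
$$P(\gamma_1,\dots,\gamma_r)\le CP(\alpha_1,\dots,\alpha_j),\qquad P^i(\gamma_1,\dots,\gamma_r)\le CP^i(\alpha_1,\dots,\alpha_j).\tag{2.4}$$
Indeed, expanding a left side produces a bounded number of terms, each of which occurs on the corresponding right side.

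For a $C^j$ function $U$, let $[U]_j$ be the least $c$ such that
$$|U^{(l)}(z)[v_1,\dots,v_l]|\le c\,P(|v_1|,\dots,|v_l|)$$
for all $0\le l\le j$ and all $z,v_1,\dots,v_l$. For a field $b$, with components in $\mathbb R^d$ or $\mathcal H^d$, define $[b]_j$ by requiring the same bound for each $b^i$, with $P^i$ in place of $P$.

For derivatives of order at most four we have
$$\begin{gathered}[\Phi]_j\le C\|\Phi\|_j,\qquad[b]_j\le C\|b\|_j,\\ [\partial_aU]_j\le C[U]_{j+1}[a]_j,\qquad\big[U''[a,b]\big]_j\le C[U]_{j+2}[a]_j[b]_j.\end{gathered}\tag{2.5}$$
The first line follows from (2.3): each differentiation acts on $z^i$, on an averaged variable, or on the measure, and in the last case it creates a new average. The second line follows from the Leibniz rule and (2.4), and also holds when $U$ is a field.

We record two further facts. First,
$$|U(z)-U(\tilde z)|\le2[U]_1\min\{1,\overline{|z-\tilde z|}\}.\tag{2.6}$$
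Second, suppose that $[g(\cdot,\theta,\theta')]_j\le L(\theta)L(\theta')$ and that $g$ is $\vartheta$-centered in $\theta'$. Differentiation under the expectation and Lemma 2.1(i) give
$$[\mathbb Eg(\cdot,\theta_0,\theta_k)]_j\le2\rho_k,\qquad k\ge1.\tag{2.7}$$

For $\mu=\mu_z$, the vector $(X_t(z^i))_i$ solves the SDE on $(\mathbb R^d)^M$ with drift $B$ and diffusion coefficient $\sigma=\sqrt\eta\,G$. Let $\mathcal T_t$ be its semigroup. In the next two lemmas we assume $\varepsilon_m\le1$ and write $\kappa=\kappa_m$. By Lemma 2.2(ii),
$$\eta\le\kappa\le C,\qquad\kappa^2\le C\varepsilon_m.\tag{2.8}$$

**Lemma 2.4.** *For $t\le T$ we have $[\mathcal T_tU]_3\le C[U]_3$.*

*Proof.* By (2.5) and (2.7), $[B]_3\le C$. Since $G$ has four derivatives bounded by $L$, Taylor's formula shows that its lift is $C^3$ as a $\mathcal B^{dM}$-valued map. Thus $(*)$ gives $[\sigma]_3\le C\sqrt\kappa$.

For $C_b^3$ coefficients, the solution is three times continuously differentiable in its initial value as a map into every $L_q(\mathbb P)$, $2\le q<\infty$, and its derivatives solve the differentiated equations [2, Theorem 2.1]. Fix $v_1,v_2,v_3$. For $\emptyset\ne A\subseteq\{1,2,3\}$ let $Y_A$ be the derivative in the directions $(v_l)_{l\in A}$. Then
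$$dY_A=\sum_\pi B^{(|\pi|)}(X_t)[(Y_{A'})_{A'\in\pi}]\,dt+\sum_\pi\sigma^{(|\pi|)}(X_t)[(Y_{A'})_{A'\in\pi}]\,dW_t,$$
where $\pi$ runs over the partitions of $A$. The initial value is $v_l$ if $A=\{l\}$ and zero otherwise.

Put $p_A^i=P^i((|v_l|)_{l\in A})$. We show by induction on $|A|$ that
$$y^i(t):=\|Y_A^i(t)\|_{L_q}\le C_q\,p_A^i\qquad\text{for all }q\geq2,\ t\le T.$$
By Hölder's inequality, the induction hypothesis and (2.4), the integrands with $|\pi|\ge2$ have $i$-th components of $L_q$ norm at most $C_qp_A^i$. The Burkholder–Davis–Gundy and Minkowski inequalities therefore give
$$y^i(t)^2\le C_q(p_A^i)^2+C_q\int_0^t\big(y^i(s)^2+\overline y(s)^2\big)\,ds.$$
Gronwall's lemma yields $y^i(t)\le C_qp_A^i+C_q(\int_0^t\overline y^2ds)^{1/2}$. Averaging over $i$ and using Gronwall's lemma again gives $\overline y\le C_q\overline{p_A}$. Since $\overline{p_A}\le Cp_A^i$ by (2.4), the claim follows.

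Finally,
$$(\mathcal T_tU)^{(j)}[v_1,\dots,v_j]=\sum_\pi\mathbb E\,U^{(|\pi|)}(X_t)[(Y_A)_{A\in\pi}],$$
and we conclude by Hölder's inequality and (2.4). ∎

Define
$$\mathcal AU=\frac12\mathbb EU''[G_0,G_0]+\sum_{k\ge1}w_k\,\mathbb E[\partial_{G_0}\partial_{G_k}U],\qquad\mathcal SU=U+\eta\partial_VU+\frac{\eta^2}2U''[V,V]+\eta^2\mathcal AU.$$

**Lemma 2.5.** *We have $\sup|\mathcal T_\eta U-\mathcal SU|\le C[U]_3\,\eta\,\varepsilon_m$.*

*Proof.* The generator is $U'[B]+\frac\eta2\sum_{k\in\mathbb Z}w_k\mathbb EU''[G_0,G_k]$. Since $\partial_a\partial_bU=U''[a,b]+U'[\partial_ab]$, it equals $\partial_VU+\mathcal RU$, where
$$\mathcal RU=\eta\mathcal AU-\frac\eta2U'[\partial_VV].$$
By (2.5) and (2.7), $[\mathcal RU]_j\le C\kappa[U]_{j+2}$ for $j=0,1$. Itô's formula for $U$ and for $\partial_VU$ gives
$$\mathcal T_\eta U=U+\eta\partial_VU+\int_0^\eta\mathcal T_t\mathcal RU\,dt+\int_0^\eta(\eta-t)\,\mathcal T_t(\partial_V^2U+\mathcal R\partial_VU)\,dt.$$
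For $t\le\eta$ we have $\mathbb E\overline{|X_t-z|}\le C(\eta+\sqrt{\eta\kappa})\le C\kappa$. By (2.6), $|\mathcal T_t\psi-\psi|\le C\kappa[\psi]_1$ for every $\psi$. Applying this to $\mathcal RU$ and $\partial_V^2U$, we obtain
$$\mathcal T_\eta U=U+\eta\partial_VU+\eta\mathcal RU+\frac{\eta^2}2\partial_V^2U+O\big((\eta\kappa^2+\eta^2\kappa)[U]_3\big).$$
The explicit terms add up to $\mathcal SU$, and (2.8) bounds the remainder. ∎

## 3. Diffusion approximation for dependent data

We first compare one step of (1.2) with $\mathcal S$. For dependent data this comparison holds only after averaging over the past.

Fix $z\in(\mathbb R^d)^M$ and $N\le T/\eta$. For $\mu=\mu_z$, the recursion (1.2) reads
$$Z_{n+1}=Z_n+\eta F_n(Z_n),\qquad F_n=V+G_n,\qquad Z_0=z.$$
Set $Z_j=z$ for $j<0$. Then $Z_n$ is a function of $(\theta_j)_{j<n}$, and
$$\max_i|Z_n^i-Z_{n-l}^i|\le C\eta\sum_{j=n-l}^{n-1}L_j.\tag{3.1}$$

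**Lemma 3.1.** *Let $0\le k\le n<N$, $s=n-k$ and $r=\max\{k,1\}$. Let $g=g(\cdot,\theta_s,\theta_n)$ satisfy $[g(\cdot,\theta,\theta')]_1\le L(\theta)L(\theta')$. If $k\ge1$, assume that $g$ is $\vartheta$-centered in its last argument. Put $\hat g(y)=\mathbb Eg(y)$ for deterministic $y$. Then*
$$|\mathbb Eg(Z_s)-\mathbb E\hat g(Z_n)|\le C\,\Omega_r.$$

*Proof.* For $l\ge1$ let $\Xi=g(Z_{s-l})-g(Z_{s-2l})$. Decouple the indices $j\le s-l$ from the indices $j\ge s$. Then $\mathbb E^*\Xi=\mathbb E[\hat g(Z_{s-l})-\hat g(Z_{s-2l})]$. By (2.6), (3.1) and Lemma 2.1(ii),
$$\big|\mathbb E(g-\hat g)(Z_{s-l})-\mathbb E(g-\hat g)(Z_{s-2l})\big|\le C\omega_l.$$
We sum over $l=2^ir<s$. Since $\mathbb E(g-\hat g)(z)=0$, this gives
$$|\mathbb E(g-\hat g)(Z_{s-r})|\le C\Omega_r.$$
As $\omega_r\le\Omega_r$, it remains to show that
$$\big|\mathbb E[g(Z_s)-g(Z_{s-r})]-\mathbb E[\hat g(Z_n)-\hat g(Z_{s-r})]\big|\le C\omega_r.\tag{3.2}$$

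If $k=0$, this is Lemma 2.1(ii) for the gap between $n-1$ and $n$.

If $k\ge1$, decouple $j\le s$ from $j\ge n$. By centering, $\mathbb E^*[g(Z_s)-g(Z_{s-k})]=0$, so the first expectation in (3.2) is $O(\omega_k)$ by Lemma 2.1(ii). By (2.7), $[\hat g]_1\le2\rho_k$. Hence (2.6), (3.1) and (2.1) bound the second expectation by $C\rho_k\min\{1,\eta k\}\le C\omega_k$. ∎

**Lemma 3.2.** *For $[U]_3\le1$ and $0\le n<N$,*
$$|\mathbb EU(Z_{n+1})-\mathbb E\,\mathcal SU(Z_n)|\le C\eta\,\varepsilon_m+C\eta^2\sum_{n<k<m}\rho_k.$$

*Proof.* Put
$$h=\partial_{G_n}U,\qquad g_0=\tfrac12U''[F_n,F_n],\qquad g_k=\partial_{F_{n-k}}h\quad(1\le k\le n).$$
By (2.5), $[h]_2\le CL_n$ and $[g_k]_1\le CL_{n-k}L_n$.

The remainder in the second-order Taylor expansion of $U(Z_{n+1})$ is bounded both by $C\eta^2L_n^2$ and by $C\eta^3L_n^3$. Therefore
$$\mathbb EU(Z_{n+1})=\mathbb E(U+\eta\partial_VU+\eta h+\eta^2g_0)(Z_n)+O(\eta^2\omega_0).\tag{3.3}$$

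Next let $1\le k\le n$ and $s=n-k$. By Taylor's formula,
$$|h(Z_{s+1})-h(Z_s)-\eta g_k(Z_s)|\le C\eta L_nL_s\min\{1,\eta L_s\}.$$
The expression inside the absolute value depends on $(\theta_j)_{j\le s}$ and $\theta_n$, and is centered in $\theta_n$. By Lemma 2.1(ii), its expectation is $O(\eta\omega_k)$. Summing over $k$ and using $\mathbb Eh(z)=0$, we get
$$\mathbb Eh(Z_n)=\eta\sum_{k=1}^n\mathbb Eg_k(Z_{n-k})+O\Big(\eta\sum_{k=1}^n\omega_k\Big).$$

Insert this into (3.3) and apply Lemma 3.1 to each $g_k$. Lemma 2.2(iii) bounds the sum of the errors, and we obtain
$$\mathbb EU(Z_{n+1})=\mathbb E\Big(U+\eta\partial_VU+\eta^2\sum_{k=0}^n\hat g_k\Big)(Z_n)+O(\eta\varepsilon_m).$$
By stationarity and centering,
$$\hat g_0=\tfrac12U''[V,V]+\tfrac12\mathbb EU''[G_0,G_0],\qquad\hat g_k=\mathbb E[\partial_{G_0}\partial_{G_k}U]\quad(k\ge1).$$
The last expression is $O(\rho_k)$ by (2.7). To obtain $\mathcal SU$, we replace the weights $\mathbf 1_{k\le n}$ by $w_k$. Since $1-w_k\le\min\{1,\eta k\}$, this costs at most
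$$C\eta^2\Big(\sum_{k\le n}\omega_k+\sum_{n<k<m}\rho_k\Big).$$
Another application of Lemma 2.2(iii) finishes the proof. ∎

**Theorem 3.3.** *Let $(\theta_n)$ be strictly stationary, let Assumption A hold and let $T>0$. There is a constant $C$, depending only on $T$, $\|V\|_4$ and $\mathbb EL_0^2$, such that for all $\eta\in(0,1]$, all admissible windows $m$ and all $\Phi\in C_b^3(\mathcal P_2)$, the processes (1.2) and (2.2) satisfy*
$$\sup_{\mu\in\mathcal P_2}\ \sup_{n\eta\le T}|\mathbb E\Phi(\Lambda_{n\eta}(\mu))-\mathbb E\Phi(\Gamma_n(\mu))|\le C\|\Phi\|_3\,\varepsilon_m(\eta).$$

*Proof.* We may assume $\|\Phi\|_3\le1$. The claim is trivial if $\varepsilon_m>1$, so let $\varepsilon_m\le1$.

First take $\mu=\mu_z$ and $N\eta\le T$. Put $U_n=\mathcal T_{(N-n)\eta}\Phi$, so that $[U_n]_3\le C$ by Lemma 2.4. We have
$$\mathbb E\Phi(Z_N)-\mathcal T_{N\eta}\Phi(z)=\sum_{n<N}\mathbb E\big[U_{n+1}(Z_{n+1})-\mathcal T_\eta U_{n+1}(Z_n)\big].$$
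By Lemmas 2.5 and 3.2 and by (2.1), the modulus of this sum is at most
$$CN\eta\,\varepsilon_m+C\eta^2\sum_{k<m}\min\{k,N\}\rho_k\le C\varepsilon_m.$$

The constant is independent of $M$, and the measures $\mu_z$ are dense in $\mathcal P_2$. It therefore suffices to show that both expectations are continuous in $\mu$. For the flow this follows from Proposition 2.3. For fixed data, each step of (1.2) is a $\mathcal W_2$-Lipschitz map, so continuity of $\mathbb E\Phi(\Gamma_N(\mu))$ follows by dominated convergence. ∎

**Remark 3.4** (Independent data). In the i.i.d. case $H=0$, the noise is that of [9], and $\varepsilon_m=\eta\,\mathbb E[L_0^2\min\{1,\eta L_0\}]$. Theorem 3.3 uses one derivative fewer of both $V$ and $\Phi$ than [9, Theorem 3.3]. It also differs from the February 2023 version of that theorem in two other ways.

First, the drift correction printed there is $-\frac\eta4\nabla|V|^2-\frac\eta4\langle\mathrm D|V|^2,\mu\rangle$. This equals $-\frac\eta2\partial_VV$ for a gradient field independent of $\mu$. In general it must be replaced by $-\frac\eta2\partial_VV$.

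Second, only second moments of $G$ are assumed there, and these do not suffice for order two. Theorem 4.2(i), with $\beta(1)=0$ and $Q(u)=u^{-1/p}$ for $2<p<3$, gives an i.i.d. example with error of order $\eta^{p-1}$.

We now apply Theorem 3.3 to the two models from the introduction.

**Corollary 3.5.** *Let $\|\nabla\tilde R(\cdot,\theta)\|_{C_b^4}\le L(\theta)$, where $L\ge1$ is square integrable. Let $Z$ be given by (1.1), and let $X$ solve (2.2) with $V=-\nabla R$, $G=\nabla R-\nabla\tilde R$ and an admissible window $m$. For $f\in C_b^3(\mathbb R^{dr})$,*
$$\sup_{x_1,\dots,x_r}\ \sup_{n\eta\le T}\big|\mathbb Ef\big((X_{n\eta}(x_j))_{j\le r}\big)-\mathbb Ef\big((Z_n(x_j))_{j\le r}\big)\big|\le C_r\|f\|_{C_b^3}\,\varepsilon_m(\eta).$$

*Proof.* Apply Theorem 3.3 on $\mathbb R^{dr}$ to the fields $(V(x_j))_j$ and $(G(x_j,\theta))_j$, with a Dirac initial measure and $\Phi(\mu)=\int f\,d\mu$. The corresponding processes are the $r$-point motions of $X$ and $Z$. The envelope is $C_rL$, which changes $\varepsilon_m$ by at most a constant factor. ∎

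Theorem 1.1 is the case of constant $L$ and $m=\infty$.

**Corollary 3.6.** *Let $\mu^M$ be the empirical measure of $M$ i.i.d. samples from $\mu\in\mathcal P_2$, independent of the data. Under the assumptions of Theorem 3.3,*
$$\sup_{n\eta\le T}|\mathbb E\Phi(\Lambda_{n\eta}(\mu))-\mathbb E\Phi(\Gamma_n(\mu^M))|\le C\|\Phi\|_3\Big(\varepsilon_m(\eta)+\frac1M\int|x|^2\mu(dx)\Big).$$

*Proof.* Assume again $\|\Phi\|_3\le1$ and $\varepsilon_m\le1$, and put $U(\nu)=\mathbb E\Phi(\Lambda_{n\eta}(\nu))$. By Theorem 3.3, applied conditionally on $\mu^M$, it suffices to estimate $\mathbb EU(\mu^M)-U(\mu)$.

Lift $U$ to $2M$ particles and freeze all but two of them. By Lemma 2.4 and the form of $P(\alpha_1,\alpha_2)$, the resulting function $\psi(x,y)$ satisfies $|\nabla_x\nabla_y\psi|\le CM^{-2}$. For independent $\xi,\xi'$ with law $\mu$,
$$\begin{aligned}|\mathbb E\psi(\xi,\xi)-\mathbb E\psi(\xi,\xi')|&=\tfrac12\big|\mathbb E[\psi(\xi,\xi)+\psi(\xi',\xi')-\psi(\xi,\xi')-\psi(\xi',\xi)]\big|\\&\le CM^{-2}\,\mathbb E|\xi|^2.\end{aligned}$$
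Represent $\mu^M$ by $M$ duplicated particles, and replace the duplicates one at a time by independent samples. This gives $|\mathbb EU(\mu^M)-\mathbb EU(\mu^{2M})|\le CM^{-1}\mathbb E|\xi|^2$. Sum along $M,2M,4M,\dots$. The expectations converge to $U(\mu)$, since $U$ is bounded and continuous and empirical measures converge almost surely in $\mathcal W_2$. ∎

Consider a shallow network with neurons $\Psi(z,\theta)$, target $f$ and square loss. Then
$$(V+G)(\mu,z,\theta)=\Big(f(\theta)-\int\Psi(y,\theta)\,\mu(dy)\Big)\nabla_z\Psi(z,\theta).$$
Assumption A holds if $(|f|+\|\Psi\|_{C_b^5})\|\Psi\|_{C_b^5}\in L_2(\vartheta)$. Under (1.5), a width $M\ge\eta^{-2}$ therefore gives order two, whereas [9, Remark 3.9] requires at least $M\gtrsim\eta^{-\max\{8,2d\}}$. The weak rate $1/M$ for smooth functionals of empirical measures is itself known; see [5].

**Example 3.7.** Suppose that $\beta(k)\lesssim k^{-a}$ and $\vartheta(L>t)\lesssim t^{-p}$, with $1/a+2/p<1$. Split the integral in Lemma 2.2(i) at $u=\eta^{ap/(a+p)}$. For every window $m\ge m_0$ this gives
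$$\varepsilon_m(\eta)\lesssim\eta^{\min\{2,\gamma\}},\qquad\gamma=\frac{a(p-1)}{a+p},$$
with an additional factor $1+\log(1/\eta)$ when $\gamma=2$. For bounded noise, $\gamma=a$.

## 4. Optimality of the error bound

In this section $\beta$ and $Q$ are prescribed. Let $\beta(k)$ be nonincreasing with $\beta(0)=1$ and limit zero. Let $Q:(0,1)\to[1,\infty)$ be nonincreasing, right-continuous and square integrable. The quantities $\rho_k$, $\kappa_m$ and $\varepsilon(\eta)$ are computed from them, and Lemma 2.2 still applies.

We first construct the data, which do not depend on $\eta$. Put $b=\beta^{-1}$ and fix $0<\lambda\le1/(2\rho_0)$. A *block* is a pair $(u,I)$, where $u\in(0,1)$ and $I\subset\mathbb Z$ is an interval of $b(u)$ integers. Let $\Pi$ be the Poisson process of blocks with intensity $\mathfrak n$ given by
$$\int g\,d\mathfrak n=\int_0^1\frac\lambda{b(u)}\sum_Ig(u,I)\,du.$$
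For fixed $u$ and every finite $A\subset\mathbb Z$,
$$\sum_I|I\cap A|=b(u)|A|.\tag{4.1}$$

Let $\tau_n$ be the least label $u$ of a block of $\Pi$ containing $n$, with $\tau_n=\infty$ if there is none. By (4.1), $\tau_n$ has density $\lambda e^{-\lambda u}$ on $(0,1)$. With $Q(\infty)=0$, define
$$\theta_n=Q(\tau_n),\qquad V=0,\qquad G(\theta)=\theta-\mathbb E\theta_0,\qquad L(\theta)=\max\{1,\theta\}.\tag{4.2}$$
This is SGD on $\mathbb R$ for the loss $\tilde R(x,\theta)=-xG(\theta)$, with $\Theta=[0,\infty)$.

The sequence is stationary. Since $0\le\mathbb E\theta_0\le\lambda\rho_0\le1$, we have $|G|\le L$. Since the density of $\tau_0$ is at most one, the quantile function of $L$ is at most $Q$.

The mixing coefficients are at most $\beta(k)$. Indeed, only blocks containing both $0$ and $k$ can affect both $(\theta_j)_{j\le0}$ and $(\theta_j)_{j\ge k}$. Their expected number is $\lambda\int_0^1(1-k/b)_+du\le\lambda\beta(k)$. In the definition of the second family, replace these blocks by an independent copy. This makes the two families independent, preserves their laws, and changes the pair with probability at most $2\lambda\beta(k)\le\beta(k)$.

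Next we represent the sums of the noise as martingales. Let
$$a(u)=\int_u^1\lambda e^{-\lambda(r-u)}Q(r)\,dr.$$
Then $0\le a\le Q/2$, $a'=-\lambda(Q-a)$ almost everywhere, $a(0)=\mathbb E\theta_0$ and $a(1)=0$. Consequently
$$G(\theta_n)=\int(Q-a)(u)\,\mathbf 1\{n\in I,\ \tau_n\ge u\}\,d(\Pi-\mathfrak n).\tag{4.3}$$
The integrand is predictable when $u$ is regarded as time. It is nonnegative, so the Itô isometry gives $\mathbb E[G(\theta_0)G(\theta_k)]\ge0$ for all $k$.

For $\eta\in(0,1)$ put $N=\lceil1/\eta\rceil$, $\ell=\min\{b,N\}$ and $\kappa=\kappa_N$. For $J\subseteq\{0,\dots,N-1\}$ let
$$S_J=\eta\sum_{n\in J}G(\theta_n),\qquad y_J(u,I)=\eta\,(Q-a)(u)\,\#\{n\in I\cap J:\tau_n\ge u\}.$$
Then $S_J=\int y_J\,d(\Pi-\mathfrak n)$ and $0\le y_J\le\eta\ell Q$. By (4.1) and $N\eta\le2$,
$$\mathbb ES_J^2=\int\mathbb Ey_J^2\,d\mathfrak n\le\int(\eta Q|I\cap J|)^2\,d\mathfrak n\le2\lambda\kappa.\tag{4.4}$$

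**Lemma 4.1.** *We have*
$$\Big|\mathbb Ee^{\mathrm iS_J}-1-\int\mathbb E(e^{\mathrm iy_J}-1-\mathrm iy_J)\,d\mathfrak n\Big|\le3\lambda^2\kappa^2.$$

*Proof.* Let $S(u)$ be the integral defining $S_J$, restricted to labels at most $u$. Put
$$\psi_u=\frac\lambda{b(u)}\sum_I(e^{\mathrm iy_J}-1-\mathrm iy_J)(u,I).$$
Itô's formula gives $\mathbb Ee^{\mathrm iS_J}=1+\int_0^1\mathbb E[e^{\mathrm iS(u)}\psi_u]\,du$. Since $S(u)$ is centered with variance at most $2\lambda\kappa$,
$$\big|\mathbb E[(e^{\mathrm iS(u)}-1)\psi_u]\big|\le\lambda\kappa\,\mathbb E|\psi_u|+\sqrt{2\lambda\kappa\operatorname{Var}\psi_u}.\tag{4.5}$$
By (4.4), $\int_0^1\mathbb E|\psi_u|\,du\le\lambda\kappa$.

For the variance we use the Poincaré inequality for square integrable Poisson functionals [13, Theorem 18.7]:
$$\operatorname{Var}F(\Pi)\le\mathbb E\int|F(\Pi+\delta_x)-F(\Pi)|^2\,\mathfrak n(dx).$$
Adding a block $(u',I')$ changes $y_J(u,I)$ by at most $\eta Q(u)|I\cap I'\cap J|$. The derivative of $e^{\mathrm iy}-1-\mathrm iy$ has modulus at most $y\le\eta\ell(u)Q(u)$. By (4.1), $\psi_u$ therefore changes by at most $\lambda\eta^2\ell(u)Q(u)^2|I'\cap J|$. Using (4.4) and $Q\ge1$, we get
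$$\operatorname{Var}\psi_u\le2\lambda\kappa\,\big(\lambda\eta\,\ell(u)Q(u)^2\big)^2.$$
Integrate (4.5) over $u$ and use $\eta\int_0^1\ell Q^2du=\kappa$. ∎

Let $\Phi(\mu)=\int e^{\mathrm ix}\mu(dx)$. Its real and imaginary parts belong to $C_b^l(\mathcal P_2(\mathbb R))$ for every $l$.

**Theorem 4.2.** *If $\lambda$ is small enough, depending only on $\beta$ and $Q$, there is $c>0$ such that the model (4.2) has the following properties for all $\eta\in(0,1)$.*

*(i) For every admissible window,*
$$|\mathbb E\Phi(\Gamma_N(\delta_0))-\mathbb E\Phi(\Lambda_{N\eta}(\delta_0))|\ge c\,\varepsilon(\eta).$$

*(ii) If $Q\equiv1$ and $\beta(1)>0$, then every Markov kernel $K$ on $\mathcal P_2(\mathbb R)$ satisfies*
$$\sup_\mu\ \max_{n\eta\le2}|\mathbb E\Phi(\Gamma_n(\mu))-K^n\Phi(\mu)|\ge c\,\varepsilon(\eta).$$
*The kernel may depend on $\eta$ and on the law of the data. The same bound holds for kernels on $\mathbb R$, with the test function $e^{\mathrm ix}$ and the supremum over starting points.*

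*Proof.* Below, $c_1,c_2,\dots$ and $C$ are positive absolute constants. Recall that $\kappa^2\le4\rho_0\varepsilon(\eta)$ by Lemma 2.2(ii).

(i) Take $J=\{0,\dots,N-1\}$, and write $y=y_J$ and $v=\mathbb ES_J^2$. The variable $X_{N\eta}(0)$ is centered Gaussian with variance
$$v'=\eta^2N\sum_kw_k\,\mathbb E[G(\theta_0)G(\theta_k)].$$
For $m=N$ this equals $v$. The covariances are nonnegative, so $v'\ge v$ for every admissible window. Hence $e^{-v'/2}\le1-v/2+v^2/8$.

Let $\Delta=\mathbb Ee^{\mathrm iS_J}-e^{-v'/2}$. By Lemma 4.1 and (4.4),
$$\operatorname{Re}\Delta-\operatorname{Im}\Delta\ge\int\mathbb E\Big[\cos y-1+\frac{y^2}2+y-\sin y\Big]d\mathfrak n-C\lambda^2\kappa^2.$$
For $y\ge0$ the bracket is at least $c_1y^2\min\{1,y\}$. Put $Y=\eta\ell Q$. Since $y\le Y$,
$$y^2\min\{1,y\}\ge(y/Y)^3\,Y^2\min\{1,Y\}.$$

Fix $u$. We have $Q-a\ge Q/2$ and $\mathbb P(\tau_n\ge u)\ge1/2$, so (4.1) gives
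$$\sum_I\frac{\mathbb Ey}Y\ge\frac{bN}{4\ell}=\frac14\max\{b,N\}.$$
At most $2\max\{b,N\}$ intervals meet $J$. By Jensen's inequality, $\sum_I\mathbb E(y/Y)^3\ge bN/(256\,\ell)$. Using $N\eta\ge1$ and Lemma 2.2(i), we conclude that
$$\begin{aligned}\operatorname{Re}\Delta-\operatorname{Im}\Delta&\ge c_2\lambda N\eta^2\int_0^1\ell Q^2\min\{1,\eta\ell Q\}\,du-C\lambda^2\kappa^2\\&\ge(c_2\lambda-4C\rho_0\lambda^2)\,\varepsilon(\eta).\end{aligned}$$
This proves (i) for small $\lambda$.

(ii) Put $\phi_j=\mathbb Ee^{\mathrm iS_{\{0,\dots,j-1\}}}$, so that $\mathbb E\Phi(\Gamma_j(\mu))=\phi_j\Phi(\mu)$. Let $n=\lfloor N/2\rfloor\geq1$, and denote the left side in (ii) by $\Delta_K$. Since $K^n$ is a contraction in the supremum norm, $|K^{2n}\Phi-\phi_n^2\Phi|\le2\Delta_K$. Evaluating at $\delta_0$ gives
$$3\Delta_K\ge|\phi_{2n}-\phi_n^2|.\tag{4.6}$$
The same argument applies to kernels on $\mathbb R$.

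Let $J'=\{0,\dots,n-1\}$ and $J''=\{n,\dots,2n-1\}$, and write $y'=y_{J'}$ and $y''=y_{J''}$. Then $y_{J'\cup J''}=y'+y''$. By (4.4), $|\phi_n-1|\le\lambda\kappa$. Stationarity and Lemma 4.1 therefore yield
$$\phi_{2n}-\phi_n^2=\int\mathbb E\big[(e^{\mathrm iy'}-1)(e^{\mathrm iy''}-1)\big]\,d\mathfrak n+O(\lambda^2\kappa^2).$$
Since $Q\equiv1$, we have $y'+y''\le2$. The real part of the product is thus
$$-4\sin\frac{y'}2\,\sin\frac{y''}2\,\cos\frac{y'+y''}2\le-c_3\,y'y''.$$

Any two sites are both uncovered by $\Pi$ with probability at least $e^{-2\lambda}\ge1/3$. Hence $\mathbb E[y'y'']\ge\frac1{12}\eta^2|I\cap J'||I\cap J''|$.

For $1\le k\le n$, there are $k$ pairs in $J'\times J''$ at distance $k$, and each lies in $(b-k)_+$ intervals. If $u<\beta(1)$, then $\ell(u)\ge2$, and so
$$\frac1b\sum_I|I\cap J'||I\cap J''|\ge\sum_{k=1}^nk\Big(1-\frac kb\Big)_+\ge\frac12\sum_{k=1}^{\lfloor\ell/2\rfloor}k\ge\frac{\ell^2}{36}.$$
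As $\ell$ is nonincreasing, $\int_0^{\beta(1)}\ell^2du\ge\beta(1)\int_0^1\ell^2du$. By Lemma 2.2(i), $\eta^2\int_0^1\ell^2du\ge\varepsilon(\eta)$. Consequently
$$|\phi_{2n}-\phi_n^2|\ge\big(c_4\lambda\beta(1)-C\lambda^2\big)\,\varepsilon(\eta).$$
Together with (4.6), this proves (ii) for small $\lambda$. ∎
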